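# Exact Embeddings for Collapse-Proof Self-Supervised Learning with Overcomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the global minima of CPLearn, a non-contrastive self-supervised method that assigns $f$-dimensional embeddings to $c$ frozen codes. Its existing embedding theorem requires $c=f$ orthogonal codes and assumes optimality conditions which, for a uniform prior, cannot hold when $c>f+1$. We remove both requirements. For any dictionary of distinct codes, a sufficiently low finite temperature and a suitable batch size, every global minimum consists of $c$ point clusters that follow the prior. With bipolar codes, each embedding equals a scaled code under the saturated tanh activation, and has exactly the signs of a code under L2 normalization. For Rademacher dictionaries with up to $2^{(1/2-\delta)f}$ codes, we find the sharp temperature threshold for hard assignments and bound the deviation of the covariance from the identity. For the reverse-KL loss with invariance weight above one, the embedding formulas also hold for batches smaller than the dictionary.

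## 1 Introduction

Non-contrastive self-supervised learning (SSL) must keep its representations from collapsing without the help of negative pairs. Sansone, Lebailly and Tuytelaars (2024) proposed CPLearn for this purpose. It combines a frozen dictionary $\mathbf W\in\mathbb R^{f\times c}$ with an invariance loss and a prior-matching loss. Their main result, the Embedding Theorem, assumes that $c=f$, that $\mathbf W^T\mathbf W=f\mathbf I$, and that the predictions satisfy certain optimality conditions. It concludes that each of the $n$ embeddings is either $\mathbf w_j/\sqrt n$ or $(\mathbf w_j-2\bar{\mathbf w})/\sqrt n$ for some $j$, where $\bar{\mathbf w}$ is the mean code.

The method is recommended with random codes and $c\gg f$. The authors support this extension by noting that $\mathbf W^T\mathbf W=f\mathbf I$ holds in expectation. However, no overcomplete dictionary satisfies that identity, and the optimality conditions themselves become unattainable (Proposition 1). We therefore minimize the loss directly over the embeddings that the projector can produce.

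Our contributions are the following:

- We prove an embedding theorem for the actual global minima. It allows arbitrary dictionaries, non-uniform priors and both projector activations (Theorem 1).
- We derive alignment, covariance and adjacency guarantees at finite $c$. In the orthogonal case, a unique optimum replaces the two candidates above.
- We locate the sharp temperature threshold for hard assignments with Rademacher dictionaries, including exponentially large ones (Theorem 2).
- We obtain the embedding formulas for small batches under the reverse-KL loss (Theorem 3).

Earlier work is discussed in §2. The results are stated in §3 and their limitations in §4. The longer proofs are in the appendices.

## 2 Related Work

**Failure modes and entropy-based clustering.** The closest work is Sansone et al. (2024), which builds on Sansone (2023). Objectives that reward confident and balanced predictions go back to Bridle et al. (1991). Zhang and Boykov (2023) relate them to margin maximization for a trained classifier and discuss both directions of the KL penalty. Here the classifier is frozen and the features are optimized.

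**Neural collapse and fixed classifiers.** We treat features as free variables, following Mixon et al. (2020). For supervised learning with many classes and vanishing temperature, Jiang et al. (2023) show, under a non-degeneracy condition, that features point along a class vector minus its projection onto the convex hull of the others. Our formula for the sphere has the same shape. It holds at finite temperature and without labels, so hard assignments and balance must also be proved. Hoffer et al. (2018) use frozen Hadamard classifiers. The idea that binary class vectors push bounded features to saturate appears in supervised hashing (Morgado et al., 2020).

**Random codes.** The capacity $2^{f/2}$ for random binary patterns is familiar from associative memories (Demircigil et al., 2017). So is the comparison of one logit with exponentially many competitors (Lucibello and Mézard, 2023). We use this comparison to check the hypotheses of our deterministic theorem.

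## 3 Method and Properties

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean and operator norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. Positive constants $C$ and $\kappa$ depend only on the loss weight $\beta$, and $C$ may change between lines.

**Overview of CPLearn.** The dictionary has $c\ge2$ columns $\mathbf w_j$ of norm $\sqrt f$. We call it *bipolar* if its entries are $\pm1$ and no row is constant. The embeddings $\mathbf h_i$ are the rows of $\mathbf H\in\mathbb R^{n\times f}$. Put $\mathbf v_j=\mathbf w_j/\sqrt f$ and $\mathbf u_i=\sqrt{n/f}\,\mathbf h_i$. The projector outputs $p_{ij}=p_j(\mathbf u_i)$, where

$$p_j(\mathbf u)=\frac{e^{\lambda\langle \mathbf u,\mathbf v_j\rangle}}{\sum_k e^{\lambda\langle \mathbf u,\mathbf v_k\rangle}},\qquad \lambda=\frac{f}{\tau\sqrt n}=\log\frac{1-\epsilon(c-1)}{\epsilon}.$$

Here $\tau$ is the temperature and $0<\epsilon<1/c$. A second augmented view gives $\mathbf H'$ and $p'_{ij}$. For a positive prior $\mathbf q$, the loss is

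$$\mathcal L=-\frac\beta n\sum_{i,j}p_{ij}\log p'_{ij}-\sum_jq_j\log\bar p_j,\qquad \bar p_j=\frac1n\sum_ip_{ij}.\tag{1}$$

As in the original analysis, the backbone has infinite capacity. The embeddings are thus free, subject to one of two constraints:

- **Sphere** (L2 normalization): $\|\mathbf u_i\|=1$.
- **Cube** (tanh, including its saturated values): $\sqrt f\,\mathbf u_i\in[-1,1]^f$. In this case we always assume that $\mathbf W$ is bipolar.

Let $\psi(z)=(1+z)e^{-z}$ and $t_{jk}=1-\langle\mathbf v_j,\mathbf v_k\rangle$. Define the *leakage* and the *coherence* by

$$\eta=\max_j\sum_{k\ne j}\psi(\lambda t_{jk}),\qquad \mu=\max\Big\{\frac1{c-1},\ \max_{j\ne k}|\langle\mathbf v_j,\mathbf v_k\rangle|\Big\}.$$

Cluster sizes will be controlled by

$$\xi=\begin{cases}\eta\,q_{\max}/q_{\min}&\text{on the cube},\\ \eta+q_{\min}^{-1}\min\{\eta,e^{-\lambda(1-7\mu)}\}&\text{on the sphere}.\end{cases}$$

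For distinct codes, both $\eta$ and $\xi$ decay exponentially in $\lambda$.

### 3.1 Minima of the Loss Function

For uniform $\mathbf q$, the optimality conditions of Sansone et al. (2024, Lemma 1) require the following. For each $j$, some prediction equals $1-\epsilon(c-1)$ in position $j$ and $\epsilon$ everywhere else. A softmax bottleneck argument (Yang et al., 2018) limits when this is possible.

**Proposition 1 (Obstruction).** *If the projector can output all $c$ of these predictions, then $c\le f+1$.*

*Proof.* Suppose $\sum_ka_k=0$ and $\sum_ka_k\mathbf v_k=0$. Then $\sum_ka_k\log p_k(\mathbf u)=0$ for every $\mathbf u$. At the $j$-th prediction this reads $\lambda a_j=0$. Hence the codes are affinely independent. ∎

We replace those conditions by a convexity property. Let $\mathcal K$ be the cube $[-1,1]^f/\sqrt f$ or, in the sphere case, the unit ball. Let $S(\mathbf u)$ be the entropy of $\mathbf p(\mathbf u)$, and put $m_j=nq_j$. Define

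$$z_{jk}(\mathbf u)=\lambda\langle\mathbf u,\mathbf v_j-\mathbf v_k\rangle,\qquad x_{jk}=e^{-z_{jk}},\qquad \Lambda_j=\sum_{k\ne j}\psi(z_{jk}).$$

With $b=2\beta+12$ and $\theta=e^{-4b/\beta}$, the *cell* of code $j$ is

$$\mathcal R_j=\{\mathbf u\in\mathcal K:\ z_{jk}(\mathbf u)\ge1\text{ for all }k\ne j,\ \ \Lambda_j(\mathbf u)\le\theta\}.$$

The cells are disjoint and compact. They are convex because $\psi$ is convex on $[1,\infty)$. Linearizing the prior term gives each code a *price* $g_k$ and gives each sample the objective

$$\Phi_{\mathbf g}(\mathbf u)=\beta S(\mathbf u)+\sum_k(1-g_k)p_k(\mathbf u).$$

Appendix A establishes the following properties.

**Lemma 1 (Centers).** *Let $\eta\le\theta/4$ and $\mathbf g\in[0,12]^c$.*

- **Coverage.** *Every $\mathbf u\in\mathcal K$ with $S(\mathbf u)\le\theta/2$ lies in a cell.*
- **Convexity.** *On $\mathcal R_j$, the function $\Phi_{\mathbf g}$ is convex and has a unique minimizer $\mathbf o_j$, called the center. It satisfies $\Lambda_j(\mathbf o_j)\le3\eta$. With $X_{jk}=x_{jk}(\mathbf o_j)$, every $\mathbf u\in\mathcal R_j$ satisfies*
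$$\Phi_{\mathbf g}(\mathbf u)-\Phi_{\mathbf g}(\mathbf o_j)\ge\sum_{k\ne j}\big(x_{jk}(\mathbf u)-2X_{jk}\big)_+.\tag{2}$$
- **Shape.** *On the cube, $\mathbf o_j=\mathbf v_j$. On the ball, $\mathbf o_j$ is the unit vector along $\mathbf v_j-\sum_{k\ne j}\pi_{jk}\mathbf v_k$, where $\sum_{k\neq j}\pi_{jk}=1$ and $0<\pi_{jk}\le5\mu$.*
- **Leakage.** *We have $\sum_{k\ne j}X_{jk}\le3\xi$ for each $j$, and $\sum_{j\ne k}m_jX_{jk}\le3\xi m_k$ for each $k$.*

### 3.2 Properties of the Projector

Our main theorem shows that global optimality places every sample at a center. Its proof is in Appendix B.

**Theorem 1 (Embedding).** *For each $\beta>0$ there are $\kappa,C>0$ with the following property, for all $f,c,n,\lambda,\mathbf W$ and $\mathbf q$. Assume one of two conditions:*

*(a) every $m_j$ is an integer and $\xi\, m_{\max}\le\kappa$;*

*(b) $m_{\min}\ge1/\kappa$ and $\eta\le\kappa$.*

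*Then every global minimum of (1) has $\mathbf H=\mathbf H'$, and there is an assignment $\sigma:[n]\to[c]$ with these properties.*

- **Extrema.** *For all $i$, $p_{i\sigma(i)}\ge1-3\eta$.*
- **Embedding.** *Whenever $\sigma(i)=j$,*
$$\mathbf h_i=\frac{\mathbf w_j}{\sqrt n}\quad\text{(cube)},\qquad\quad \mathbf h_i=\sqrt{\frac fn}\,\frac{\mathbf w_j-\sum_{k\ne j}\pi_{jk}\mathbf w_k}{\|\mathbf w_j-\sum_{k\ne j}\pi_{jk}\mathbf w_k\|}\quad\text{(sphere)}.\tag{3}$$
*The weights do not depend on $i$, sum to one, and satisfy $0<\pi_{jk}\le5\mu$.*
- **Matched prior.** *Let $N_j=|\sigma^{-1}(j)|$. Under (a), $N_j=m_j$ and the minimum is unique up to permuting the samples. Under (b), if also $\xi\le\kappa$, then every code is used and $|N_j/m_j-1|\le C(\xi+1/m_{\min})$.*

For a uniform prior, the single condition $\xi\le\kappa^2$ covers every multiple $n$ of $c$ and every $n\ge c/\kappa$. This condition does not involve $n$. Small coherence is not required, and the dictionary may even contain all $2^f$ sign vectors.

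The next three corollaries concern any minimum covered by Theorem 1.

**Corollary 1 (Alignment).** *On the sphere, $\|\mathbf u_i-\mathbf v_{\sigma(i)}\|^2\le24\mu$. Moreover:*

1. *If $\mathbf W$ is bipolar, then $\operatorname{sign}(\mathbf h_i)=\mathbf w_{\sigma(i)}$ in every coordinate.*
2. *If $\mathbf W^T\mathbf W=f\mathbf I$, the prior is uniform and (a) holds, then $\mathbf h_i$ is a positive multiple of $\mathbf w_{\sigma(i)}-\bar{\mathbf w}$.*

*Proof.* Let $j=\sigma(i)$ and $\mathbf y_j=\sum_{k\ne j}\pi_{jk}\mathbf v_k$. Then $\|\mathbf y_j\|^2\le\mu+\max_k\pi_{jk}\le6\mu$. Normalizing $\mathbf v_j-\mathbf y_j$ moves it by at most $\|\mathbf y_j\|$, so $\|\mathbf u_i-\mathbf v_j\|\le2\|\mathbf y_j\|$.

For bipolar codes, each coordinate of $\mathbf w_j-\mathbf w_k$ is zero or has the sign of the same coordinate of $\mathbf w_j$. It is nonzero for some $k$, and all weights are positive. This proves the first item.

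For orthogonal codes, any permutation of the codes extends to an isometry that preserves the loss. By uniqueness, the center of code $j$ is fixed by the permutations that fix $j$. Its weights are therefore uniform. ∎

In the orthogonal case, the optimum is thus the normalized midpoint of the two candidates of Sansone et al. (2024). The difference arises because their optimality conditions are derived under the constraint $p_{ij}\ge\epsilon$, which the projector does not enforce.

For the covariance, put $\rho=\xi$ under (a) and $\rho=\xi+1/m_{\min}$ under (b). Also let

$$\Delta=\Big\|\frac1c\mathbf W\mathbf W^T-\mathbf I\Big\|+\max_j\Big\|\frac1{c-1}\sum_{k\ne j}\mathbf w_k\Big\|.$$

**Corollary 2 (Covariance).** *Assume $\xi\le\kappa$. If the codes affinely span $\mathbb R^f$, then $\mathbf H$ has rank $f$. On the cube under (a), $\mathbf H^T\mathbf H=\sum_jq_j\mathbf w_j\mathbf w_j^T$. If $\mathbf q$ is uniform and $\Delta\le1$, then*

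$$\|\mathbf H^T\mathbf H-\mathbf I\|\le\begin{cases}C(\Delta+\rho)&\text{on the cube},\\ C(\Delta+\rho+\lambda\mu)&\text{on the sphere, if }\lambda\mu\le1.\end{cases}$$

*Without the restriction on $\lambda\mu$, we still have $f^{-1}\|\mathbf H^T\mathbf H-\mathbf I\|_*\le C(\Delta+\rho+\sqrt\mu)$.*

**Corollary 3 (Block adjacency).** *After sorting the samples by code, $\frac nf\mathbf H\mathbf H^T$ is constant on each $N_j\times N_k$ block. Entries of diagonal blocks equal $1$. All other entries have absolute value at most $\mu$ on the cube and $66\mu$ on the sphere.*

These two corollaries are proved in Appendix C.

### 3.3 Practical Considerations

**Random dictionaries.** CPLearn draws the entries of $\mathbf W$ as independent uniform signs. Define

$$\lambda_*=-\frac f2\log\big(2c^{-1/f}-1\big).$$

In the range below, $\log c\le\lambda_*\le2\log c$. If $\log c=o(f)$, then $\lambda_*\sim\log c$. The following theorem is proved in Appendix D.

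**Theorem 2 (Sharp threshold).** *Fix $\delta\in(0,1/2)$ and let $\mathbf q$ be uniform. Let $f\to\infty$ with $f\le c\le2^{(1/2-\delta)f}$. There are $a,C_\delta>0$, depending only on $\delta$, such that with probability tending to one, $\mathbf W$ is bipolar, $\Delta=O(\sqrt{f/c})$, $\mu\le\sqrt{6(\log c)/f}$, and the following hold.*

1. *For all $\lambda\ge(1+\delta)\lambda_*$, we have $\eta\le c^{-a}$. We also have $\xi\le c^{-a}$ on the cube, and on the sphere if $\log c=o(f)$ or $\lambda\ge C_\delta\log c$.*
2. *For all $\lambda\le(1-\delta)\lambda_*$, every feasible embedding on the cube or sphere has $\max_jp_j(\mathbf u)\le c^{-a}$.*

Above the threshold, every global minimum with $n\ge c/\kappa$ therefore satisfies (3) and has asymptotically one-hot predictions. Below it, no embedding has a confident prediction. For subexponential $c$, the choice $\epsilon\le c^{-1-\delta}$ suffices for all conclusions of Theorem 1.

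The exponent $1/2$ cannot be increased. If $c/2^{f/2}\to\infty$, the birthday bound gives two equal codes with high probability, and neither can receive probability above $1/2$.

**Small batches.** For the loss (1), a restriction on $n$ is necessary. Take the cube, uniform $\mathbf q$ and $n<c$. A configuration satisfying (3) leaves some code $k$ unused, so $\bar p_k\le\eta$ and $\mathcal L\ge c^{-1}\log(1/\eta)$. For distinct codes and large $\lambda$, this exceeds the loss $(1+\beta)\log c$ of $\mathbf H=\mathbf H'=0$.

Sansone et al. (2024) also use the *reverse loss*, in which the second term of (1) becomes $KL(\bar{\mathbf p}\|\mathbf q)$. Appendix E shows that this removes the need for large batches.

**Theorem 3 (Small batches).** *For each $\beta>1$ there are $\kappa,C>0$ with the following property. Let $\mathbf q$ be uniform, $n\ge1$ and $\eta\log(en)\le\kappa$. Every global minimum of the reverse loss has $\mathbf H=\mathbf H'$ and satisfies (3) for some $\sigma$, with $p_{i\sigma(i)}\ge1-C\eta\log(en)$. On the sphere, the weights may depend on $i$, sum to one, and lie in $(0,\,5\mu+C\log(en)/c]$. If $n\le c/2$, all samples receive different codes.*

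The statement fails for every $\beta<1$. Let $\bar S$ be the mean prediction entropy at a minimum on the cube. The entropy of $\bar{\mathbf p}$ is at most $\log n+\bar S$, so the reverse loss is at least $\log(c/n)-(1-\beta)\bar S$. Zero embeddings have loss $\beta\log c$. Hence $\bar S\ge\log c-(\log n)/(1-\beta)$ at every temperature.

**Finite capacity.** Under (a), the proof of Theorem 1 also gives stability. If $\mathcal L$ is within $t$ of its minimum, then at most $Ctn$ samples lie outside the cells, and the cell counts satisfy $\sum_j|N_j-m_j|\le Cm_{\max}tn$. Both bounds follow from (11).

## 4 Conclusions

We have extended the embedding theorem of CPLearn to overcomplete dictionaries and derived its conclusion from global optimality. For random codes, the temperature condition for hard assignments is sharp to first order.

The results do not address training dynamics. The constants are not optimized, and we do not certify the experimental settings of Sansone et al. (2024), which combine small batches with $\beta\le1$. Two questions remain open on the sphere. One is whether every cluster is balanced at the sharp threshold when $c$ is exponential. The other is whether the covariance is close to the identity in operator norm when $\lambda\mu$ is not small.

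## A Centers of the Cells

We first record a geometric estimate.

**Lemma 2.** *Let $\boldsymbol\pi$ be a probability vector on $[c]\setminus\{j\}$. Put $\mathbf y=\sum_k\pi_k\mathbf v_k$, suppose $\gamma=\|\mathbf v_j-\mathbf y\|>0$, and let $\mathbf u=(\mathbf v_j-\mathbf y)/\gamma$. Then $\gamma\ge\gamma\langle\mathbf u,\mathbf v_j\rangle\ge1-\mu$ and*

$$|\gamma\langle\mathbf u,\mathbf v_k\rangle+\pi_k|\le2\mu\qquad(k\ne j).\tag{4}$$

*If $\langle\mathbf u,\mathbf v_k\rangle\le\langle\mathbf u,\mathbf v_l\rangle$ implies $\pi_k\le M\pi_l$ for all $k,l\ne j$, then $\max_k\pi_k\le\max\{5\mu,M/(c-1)\}$.*

*Proof.* The first claims follow by expanding the inner products. Choose $l$ with $\pi_l\le1/(c-1)\le\mu$. If $\pi_k>5\mu$, then (4) gives $\langle\mathbf u,\mathbf v_k\rangle<\langle\mathbf u,\mathbf v_l\rangle$, and so $\pi_k\le M/(c-1)$. ∎

*Proof of Lemma 1.* We omit the index $j$ from $z_{jk}$ and $x_{jk}$, and write $\ell=\sum_{k\ne j}x_k$. Thus $p_j=1/(1+\ell)$, $p_k=p_jx_k$, and $S=\log(1+\ell)+p_j\sum_kz_kx_k$.

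**Coverage.** Suppose $j$ has the largest logit. Since $p_j\ell\le\log(1+\ell)\le\ell$, we have

$$p_j\Lambda_j\le S\le\Lambda_j,\qquad 1-p_j\le\ell\le\Lambda_j,\qquad p_j\ge e^{-S}.\tag{5}$$

If $S\le\theta/2$, then $\Lambda_j\le Se^S\le\theta<\psi(1)$. This forces $z_k>1$ for all $k\ne j$, so $\mathbf u\in\mathcal R_j$. Likewise, $\Lambda_j(\mathbf v_j)\le\eta$ gives $\mathbf v_j\in\mathcal R_j$.

**Derivatives.** Along a direction $\mathbf e$, put $a_k=\lambda\langle\mathbf e,\mathbf v_k-\sum_lp_l\mathbf v_l\rangle$. Then $\dot p_k=p_ka_k$ and $\ddot p_k=p_k(a_k^2-\sum_lp_la_l^2)$. Define

$$r_k=\beta\big(\log(1/p_k)-S\big)-g_k+\sum_lp_lg_l,$$

so that $\sum_kp_kr_k=0$. For arbitrary real prices, differentiation gives

$$-\nabla\Phi_{\mathbf g}=\lambda\sum_{k\ne j}p_kr_k(\mathbf v_j-\mathbf v_k),\qquad \ddot\Phi_{\mathbf g}=\sum_kp_ka_k^2(r_k-\beta).\tag{6}$$

On $\mathcal R_j$ with $\mathbf g\in[0,12]^c$, we have $|r_k-\beta z_k|\le\beta+12$ for all $k$, where $z_j=0$. For $k\ne j$, we also have $\beta z_k\ge\beta\log(1/\theta)=4b$. Hence

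$$\tfrac34\beta z_k\le r_k\le\tfrac54\beta z_k\qquad(k\ne j).\tag{7}$$

**Convexity.** Let $Q=\sum_{k\ne j}p_ka_k^2$. Since $\sum_kp_ka_k=0$, Cauchy–Schwarz gives $p_ja_j^2\le\ell Q\le Q$. Using $p_j\ge1/2$, we obtain

$$\ddot\Phi_{\mathbf g}\ge3bQ-bQ\ge24Q,\qquad \ddot\ell=\sum_{k\ne j}x_k(a_k-a_j)^2\le\frac{2Q}{p_j}+2\ell a_j^2\le8Q.$$

Thus both $\Phi_{\mathbf g}$ and $\Phi_{\mathbf g}-2\ell$ are convex on $\mathcal R_j$.

Let $\mathbf o_j$ minimize $\Phi_{\mathbf g}$ on $\mathcal R_j$, and put $D(t)=t-1-\log t$. Convexity of $\Phi_{\mathbf g}-2\ell$ and first-order optimality give

$$\Phi_{\mathbf g}(\mathbf u)-\Phi_{\mathbf g}(\mathbf o_j)\ge2\sum_{k\ne j}X_{jk}D\big(x_k(\mathbf u)/X_{jk}\big).$$

Since $D(t)\ge(t/2-1)_+$, this proves (2).

On the cell, $12\ell\le12\Lambda_j/\log(1/\theta)\le\beta\Lambda_j/4$ and $p_j\ge3/4$. With (5), these yield

$$\tfrac12\beta\Lambda_j\le\Phi_{\mathbf g}-(1-g_j)\le\tfrac54\beta\Lambda_j.$$

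Comparison with $\mathbf v_j$ gives $\Lambda_j(\mathbf o_j)\le3\eta<\theta$. The constraints defining the cell within $\mathcal K$ are therefore inactive at $\mathbf o_j$.

**Shape and uniqueness.** It follows that $\mathbf o_j$ maximizes $\langle\mathbf G,\cdot\rangle$ over $\mathcal K$, where $\mathbf G=-\nabla\Phi_{\mathbf g}(\mathbf o_j)$. By (6) and (7), $\mathbf G$ is a strictly positive combination of the vectors $\mathbf v_j-\mathbf v_k$.

On the cube, each coordinate of $\mathbf G$ is nonzero and has the sign of the same coordinate of $\mathbf v_j$, because no row of $\mathbf W$ is constant. The unique maximizer is $\mathbf v_j$.

On the ball, $\langle\mathbf G,\mathbf o_j\rangle=\sum_{k\neq j}p_kr_kz_k>0$, so the unique maximizer is $\mathbf G/\|\mathbf G\|$. This has the stated form, with $\pi_{jk}\propto p_kr_k$. Since $ze^{-z}$ decreases on $[1,\infty)$, (7) lets us apply Lemma 2 with $M=5/3$. Hence $\pi_{jk}\le5\mu$.

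In both cases, any other $\mathbf u\in\mathcal R_j$ has $\Phi_{\mathbf g}(\mathbf u)-\Phi_{\mathbf g}(\mathbf o_j)\ge\langle\mathbf G,\mathbf o_j-\mathbf u\rangle>0$.

**Leakage.** The first bound follows from $\Lambda_j(\mathbf o_j)\le3\eta\le3\xi$. On the cube, $X_{jk}=e^{-\lambda t_{jk}}$ is symmetric, so $\sum_{j\ne k}m_jX_{jk}\le m_{\max}\eta\le\xi m_k$.

On the ball, in the notation of Lemma 2, $\|\mathbf y\|^2\le6\mu$ and $\gamma^2\le1+8\mu$. If $\mu\le1/7$, Lemma 2 gives

$$z_k\ge\lambda\frac{1-3\mu}{1+4\mu}\ge\lambda(1-7\mu).$$

If $\mu>1/7$, the bound $z_k\ge\lambda(1-7\mu)$ is trivial. Thus $X_{jk}\le\min\{3\eta,e^{-\lambda(1-7\mu)}\}\le3\xi q_{\min}$. Multiplying by $m_j$ and summing over $j$ completes the proof. ∎

## B Embedding Theorem

*Proof of Theorem 1.* Throughout, $\kappa$ is sufficiently small in terms of $\beta$. For $\mathbf U=(\mathbf u_i)\in\mathcal K^n$, define the loads $s_k=\sum_ip_k(\mathbf u_i)$ and

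$$\Psi(\mathbf U)=\beta\sum_iS(\mathbf u_i)-\sum_km_k\log s_k.$$

Then $n\mathcal L=\Psi(\mathbf U)+\beta\sum_iKL(\mathbf p_i\|\mathbf p_i')+n\log n$. A global minimum therefore minimizes $\Psi$ and has $\mathbf p_i'=\mathbf p_i$.

We will show that every minimizer of $\Psi$ consists of centers for a common price vector. Centers on the ball have unit norm, so the ball and the sphere then have the same minimizers. Lemma 1 gives the Extrema and Embedding statements. Equal predictions imply the same cell and the same value of $\Phi_{\mathbf g}$, so uniqueness of the center also gives $\mathbf H'=\mathbf H$.

Let $\mathbf U^*$ be any reference configuration, with loads $s_k^*$ and prices $g_k=m_k/s_k^*$. Since $\sum_ks_k=\sum_ks_k^*=n$, direct expansion gives

$$\Psi(\mathbf U)-\Psi(\mathbf U^*)=\sum_i\big[\Phi_{\mathbf g}(\mathbf u_i)-\Phi_{\mathbf g}(\mathbf u_i^*)\big]+\sum_km_kD(s_k/s_k^*).\tag{8}$$

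In particular, $\nabla_{\mathbf u_i}\Psi(\mathbf U^*)=\nabla\Phi_{\mathbf g}(\mathbf u_i^*)$. Convexity then implies:

$(*)$ *If these prices are at most $12$, and $\mathbf u_i^*$ minimizes $\Psi$ within a cell with the other samples fixed, then $\mathbf u_i^*$ is the center of that cell.*

### B.1 Case (a)

**A balanced reference.** Assign $m_j$ samples to cell $j$, and let $\mathbf U^*$ minimize $\Psi$ subject to this assignment. Its loads satisfy $s_k^*\ge(1-\theta)m_k$, so its prices are at most $2$. By $(*)$, it consists of centers. The Leakage property now gives

$$|s_k^*/m_k-1|\le3\xi,\qquad |g_k-1|\le4\xi,\qquad |\Phi_{\mathbf g}(\mathbf o_j)|\le C_0\xi,$$

where $C_0=3\beta+4$.

Now let $\mathbf U$ be arbitrary. Let $\mathcal B$ index its samples outside all cells, and let $N_j$ count its samples in $\mathcal R_j$. Define

$$E=\sum_j\sum_{i:\,\mathbf u_i\in\mathcal R_j}\big[\Phi_{\mathbf g}(\mathbf u_i)-\Phi_{\mathbf g}(\mathbf o_j)\big],\qquad d_k=(m_k-N_k)_+,\qquad d=\sum_kd_k.$$

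Note that $E\ge0$ and $d=|\mathcal B|+\sum_j(N_j-m_j)_+$.

**The first sum in (8).** By Coverage, $\Phi_{\mathbf g}(\mathbf u_i)\ge\beta\theta/2-4\xi$ for $i\in\mathcal B$. Since $|\mathcal B|+\sum_j|N_j-m_j|=2d$,

$$\sum_i\big[\Phi_{\mathbf g}(\mathbf u_i)-\Phi_{\mathbf g}(\mathbf u_i^*)\big]\ge E+\frac{\beta\theta}2|\mathcal B|-2C_0\xi d.\tag{9}$$

**The second sum in (8).** We must bound how much of a missing sample can be replaced by probability leaked from other samples. Set

$$e_k=\sum_{i\in\mathcal B}p_k(\mathbf u_i)+\sum_{j\ne k}\sum_{i:\,\mathbf u_i\in\mathcal R_j}\big(x_{jk}(\mathbf u_i)-2X_{jk}\big)_++2\sum_{j\ne k}(N_j-m_j)_+X_{jk}.$$

From $p_k\le x_{jk}$, (2) and Leakage, we obtain

$$s_k\le N_k+6\xi m_k+e_k,\qquad \sum_ke_k\le|\mathcal B|+E+6\xi d.$$

Suppose $d_k\ge1$. Then $s_k^*-s_k\ge d_k-9\xi m_k-e_k\ge d_k/2-e_k$. Put $\zeta=\min\{1,\beta\theta\}/(4m_{\max})$. Using $D(t)\ge(1-t)_+^2/2$ and $(s_k^*)^2\le2m_k^2$, we get

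$$m_kD(s_k/s_k^*)\ge\frac{(s_k^*-s_k)_+^2}{4m_{\max}}\ge\zeta(s_k^*-s_k)-\zeta^2m_{\max}\ge\zeta\Big(\frac{d_k}4-e_k\Big).\tag{10}$$

By integrality, the only other possibility is $d_k=0$. The final bound in (10) then holds because $D\ge0$.

**Conclusion.** For small $\kappa$, we have $6\xi\zeta+2C_0\xi\le\zeta/8$. Adding (9) and (10) gives

$$\Psi(\mathbf U)-\Psi(\mathbf U^*)\ge\frac34E+\frac{\beta\theta}4|\mathcal B|+\frac\zeta8d.\tag{11}$$

Every minimizer therefore has $E=|\mathcal B|=d=0$, and is a permutation of $\mathbf U^*$.

### B.2 Case (b)

Let $\mathbf U$ minimize $\Psi$, and use its own prices $g_k=m_k/s_k$.

**The prices are bounded.** Since $\sum_i\sum_lg_lp_{il}=n$, some sample $i$ has $\sum_lm_lp_{il}/s_l\le1$. In particular, $p_{il}/s_l\le1/m_l\le1/2$ for all $l$. Removing this sample raises the prior term by

$$-\sum_lm_l\log(1-p_{il}/s_l)\le2.$$

Reinsert it at any code $\mathbf v_k$. This lowers the prior term by at least $m_k\log(1+1/(2s_k))$. The entropy term rises by at most $\beta\eta\le1$. Optimality therefore gives $m_k\log(1+g_k/(2m_k))\le3$. Since $m_k\ge3$, it follows that

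$$g_k\le2m_k(e^{3/m_k}-1)\le12.$$

**All samples are centers.** Move any sample $i$ to a code $\mathbf v_k$ of maximal price. The load changes $\delta_l$ satisfy $\sum_l\delta_l^2\le2$ and $|\delta_l|/s_l\le12/m_l\le1/2$. Since $D(1+x)\le x^2$ for $|x|\le1/2$, identity (8) with reference $\mathbf U$ gives

$$\Phi_{\mathbf g}(\mathbf u_i)\le\Phi_{\mathbf g}(\mathbf v_k)+288/m_{\min}.$$

By (5), this implies

$$\beta S(\mathbf u_i)+\sum_l(g_{\max}-g_l)p_{il}\le(\beta+12)\eta+288/m_{\min}.\tag{12}$$

The right side is at most $\beta\theta/2$. Coverage and $(*)$ show that every sample is a center.

**Matched prior.** Assume $\xi\le\kappa$. The identity $\sum_km_k/g_k=\sum_km_k$ gives $g_{\min}\le1\le g_{\max}$. By (12), every used code has $g_j\ge g_{\max}-C\rho$. Hence $N_j\le s_j/(1-3\xi)\le2m_j$ for used codes. Leakage then gives, for every $k$,

$$(1-3\xi)N_k\le s_k\le N_k+6\xi m_k.$$

Since $s_k\ge m_k/12$, every code is used. Therefore $|g_k-1|\le C\rho$ for all $k$, and the last display yields $|N_k/m_k-1|\le C\rho$. ∎

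## C Covariance and Block Adjacency

*Proof of Corollary 2.* Every code is used, so the rank and exact covariance statements on the cube follow from (3). On the sphere, suppose $\mathbf H\mathbf x=0$ and put $\phi_j=\langle\mathbf x,\mathbf v_j\rangle$. Then $\phi_j=\sum_{k\ne j}\pi_{jk}\phi_k$ for all $j$. Apply this at a maximal $\phi_j$. As all weights are positive, $\phi$ is constant. Affine spanning then gives $\mathbf x=0$.

Now let $\mathbf q$ be uniform and $\Delta\le1$. Let $\mathbf H_0$ have rows $\mathbf w_{\sigma(i)}/\sqrt n$. In the semidefinite order, $\mathbf H_0^T\mathbf H_0$ lies between $(1\pm C\rho)\mathbf W\mathbf W^T/c$. Hence $\|\mathbf H_0^T\mathbf H_0-\mathbf I\|\le C(\Delta+\rho)$, which settles the cube.

On the sphere, the proof of Corollary 1 gives

$$\|\mathbf H-\mathbf H_0\|_F\le2\sqrt f\max_j\|\mathbf y_j\|\le\sqrt{24\mu f}.\tag{13}$$

Both matrices have Frobenius norm $\sqrt f$. Thus $\|\mathbf H^T\mathbf H-\mathbf H_0^T\mathbf H_0\|_*\le2f\sqrt{24\mu}$, proving the nuclear norm bound.

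Suppose $\lambda\mu\le1$. On a cell, $2\lambda\ge z_{jk}\ge8$, so $\mu\le1/4$. Whenever $\mu\le1/2$, Lemma 2 gives

$$|\langle\mathbf o_j,\mathbf v_k\rangle|\le14\mu\qquad(k\ne j).\tag{14}$$

At $\mathbf o_j$, for $k,l\ne j$, we therefore have $|z_k-z_l|\le28\lambda\mu$. Moreover, $r_k-r_l=\beta(z_k-z_l)-(g_k-g_l)$ and $r_l\ge1$. Appendix B gives $|g_k-g_l|\le C\rho$. Consequently,

$$\pi_{jk}/\pi_{jl}\le1+C(\lambda\mu+\rho),\qquad |(c-1)\pi_{jk}-1|\le C(\lambda\mu+\rho).$$

Since $\|\mathbf W\|\le\sqrt{2c}$, it follows that $\sqrt f\|\mathbf y_j\|\le\Delta+C(\lambda\mu+\rho)$. The first inequality in (13), together with $\|\mathbf H_0\|\le C$, gives the operator norm bound. ∎

*Proof of Corollary 3.* Only the off-diagonal bound on the sphere with $\mu\le1/2$ needs an argument. Expand $\mathbf o_k$ using its Shape formula, whose normalizing factor is at least $1/2$. By (14) and $\pi_{kj}\le5\mu$,

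$$|\langle\mathbf o_j,\mathbf o_k\rangle|\le2(14\mu+5\mu+14\mu)=66\mu.\qquad∎$$

## D Rademacher Dictionaries

*Proof of Theorem 2.* **Basic estimates.** A constant row occurs with probability at most $f2^{1-c}$. Hoeffding's inequality and a union bound give the bound on $\mu$, with failure probability at most $1/c$.

By Vershynin (2018, Theorem 4.6.1), all $f$ singular values of an $f\times c$ Rademacher matrix with $c\geq f$ lie within $C_1(\sqrt f+t)$ of $\sqrt c$, with probability at least $1-2e^{-t^2}$. Here $C_1$ is absolute, and we take $t=\sqrt f$. Also, $c\|\bar{\mathbf w}\|^2/f$ is an average of $f$ independent variables of mean $1$ and variance at most $2$. By Chebyshev's inequality, it is at most $2$ with probability tending to one. Together these give $\Delta=O(\sqrt{f/c})$.

Let $F(x)=-\log((1+e^{-2x})/2)$. This function is increasing and concave, with $F'(x)=1-\tanh x$. For $j\ne k$,

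$$\mathbb E\big[e^{-\lambda t_{jk}}\mid\mathbf w_j\big]=e^{-fF(\lambda/f)},\qquad fF(\lambda_*/f)=\log c.$$

Since $c\le2^{f/2}$, we have $\lambda_*/f<0.45$. Further, $1/2\le F'\le1$ on $[0,0.45]$ and $F'\ge1/4$ on $[0,0.9]$. With $F'(0)=1$, this gives the stated estimates on $\lambda_*$.

**Above the threshold.** Choose $t_0\in(0,1)$ so that the binary entropy of $t_0/2$, in bits, is at most $\delta$. The variable $ft_{jk}/2$ is binomial with parameters $f$ and $1/2$. Hence

$$\Pr\Big(\min_{j\ne k}t_{jk}\le t_0\Big)\le c^22^{-(1-\delta)f}\le2^{-\delta f}.$$

Put $\lambda_1=(1+\delta/2)\lambda_*$ and $a_0=\min\{t_0,\delta/8\}$. The bound on $F'$ gives $ce^{-fF(\lambda_1/f)}\le c^{-\delta/8}$. Conditionally on $\mathbf w_j$, the variables

$$Y_k=c^{a_0}e^{-\lambda_1t_{jk}}\mathbf 1\{t_{jk}>t_0\}\qquad(k\ne j)$$

are independent, lie in $[0,1]$, and have total mean at most $1$. Therefore $\mathbb E e^{\sum_kY_k}\le e^{e-1}$ and $\Pr(\sum_kY_k>2\log c)\le e^{e-1}c^{-2}$.

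For all $t\ge0$ and $\lambda\ge(1+\delta)\lambda_*$, we have $\psi(\lambda t)\le C_\delta e^{-\lambda_1t}$. A union bound over $j$ thus gives $\eta\le2C_\delta c^{-a_0}\log c$ for all these $\lambda$ simultaneously. On the cube, $\xi=\eta$.

On the sphere with $\log c=o(f)$, we have $\mu\to0$ and so $ce^{-\lambda(1-7\mu)}\le c^{-\delta/2}$ for large $f$. In general, $\xi\le(c+1)\eta\le c^2\psi(\lambda t_0)$. This is at most $1/c$ when $\lambda\ge C_\delta\log c$ and $C_\delta$ is large enough.

**Below the threshold.** We prove the bound on the whole unit ball, which contains both constraint sets. By rescaling $\mathbf u$, it suffices to take $\lambda=(1-\delta)\lambda_*$.

If $c^{\delta/2}\le f^2$, then $\lambda_*\sim\log c$. For large $f$, Jensen's inequality in the softmax denominator gives

$$p_j(\mathbf u)\le c^{-1}e^{\lambda(1+\|\bar{\mathbf w}\|/\sqrt f)}\le c^{-\delta/2}.$$

If $c^{\delta/2}>f^2$, define $Z_k(\mathbf u)=\exp\big(\lambda\langle\mathbf u,\mathbf v_k\rangle-\lambda\|\mathbf u\|_1/\sqrt f\big)$. For fixed $\mathbf u$, these variables are independent and lie in $[0,1]$. Concavity of $F$ and $\|\mathbf u\|_1\le\sqrt f$ give

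$$\mathbb EZ_k(\mathbf u)=\exp\Big(-\sum_{\nu=1}^fF\big(\lambda|u_\nu|/\sqrt f\big)\Big)\ge e^{-fF(\lambda/f)}\ge c^{\delta/2-1}.$$

By Chernoff's inequality, $\sum_kZ_k(\mathbf u)\ge c^{\delta/2}/2$ except with probability at most $e^{-f^2/8}$. Take a union bound over a $1/(2\lambda)$-net of the ball of size at most $(1+4\lambda)^f\le(5f)^f$. Each $\log Z_k$ is $2\lambda$-Lipschitz, so throughout the ball

$$p_j(\mathbf u)\le\frac1{\sum_kZ_k(\mathbf u)}\le2e\,c^{-\delta/2}.$$

Taking $a=a_0/2$ proves all claims for large $f$. ∎

## E The Reverse Loss

*Proof of Theorem 3.* As in Appendix B, a minimum has $\mathbf p_i'=\mathbf p_i$ and minimizes

$$\beta\sum_iS(\mathbf u_i)+\sum_ks_k\log s_k.$$

We again work on $\mathcal K^n$.

**Hard assignments.** Fix a sample $i$, and let $t_k=s_k-p_{ik}$ be the load from the other samples. Define $A(t)=(t+1)\log(t+1)-t\log t$. This function is strictly increasing, and $\log(1+t)\le A(t)\le1+\log(1+t)$. Put $A_k=A(t_k)$, so that $0\le A_k\le\log(en)$.

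The function $p\mapsto(t+p)\log(t+p)-t\log t$ is convex on $[0,1]$. It becomes concave after subtracting $p\log p$. Both functions have endpoint values $0$ and $A(t)$. Consequently, up to an additive constant, the objective $J$ of sample $i$ satisfies

$$(\beta-1)S+\sum_kp_kA_k\le J\le\beta S+\sum_kp_kA_k.$$

Compare $\mathbf u_i$ with a code that minimizes $A_k$. By (5),

$$(\beta-1)S(\mathbf u_i)+\sum_kp_{ik}(A_k-A_{\min})\le(\beta+1)\eta\log(en).\tag{15}$$

Let $j=\sigma(i)$ be the most probable code. Then $1-p_{ij}\le S(\mathbf u_i)\le C\eta\log(en)$.

**Embedding.** The gradient of the objective in $\mathbf u_i$ is given by (6) with $g_k=-\log s_k$. We drop the index $i$. For every $k$, we have $p_k(1+t_k)\le s_k\le n$. For small $\kappa$, (15) also gives

$$-S\le\sum_lp_l\log s_l\le\sum_lp_lA_l\le A_{\min}+1\le2+\log(1+t_k).$$

Substituting these bounds into the definition of $r_k$ yields

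$$(\beta-1)\log(1/p_k)-\beta S-2\le r_k\le\beta\log(1/p_k)+\log n.$$

For $k\ne j$, we have $p_k\le S\le C\kappa$. Thus, for small $\kappa$,

$$\frac{\beta-1}2\log\frac1{p_k}\le r_k\le\beta\log(en)\log\frac1{p_k}.$$

All coefficients in the gradient formula (6) are therefore positive. First-order optimality gives (3), exactly as in the Shape step of Appendix A. Since $p\log(1/p)$ increases on $(0,1/e)$, Lemma 2 applies with $M=2\beta\log(en)/(\beta-1)$ and bounds the weights.

The gradient, and hence the optimal embedding, is determined by the matrix of predictions. The second view minimizes the same objective and has the same predictions, so $\mathbf H'=\mathbf H$.

**Distinct codes.** If $n\le c/2$, then $\min_kt_k\le1/2$. For small $\kappa$, (15) gives $A(t_j)\le A(1/2)+C\kappa<A(3/4)$, so $t_j<3/4$. Any other sample assigned to $j$ would contribute at least $3/4$ to $t_j$. Hence $\sigma$ is injective. ∎
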